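\documentclass[12pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\textbf{A short proof of the aberration identities\\ for conditional models}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For two-level designs with two pairs of conditional and conditioned factors, \citet{Chang19} expressed the bias of the main effect estimators through defining words by six identities, proved one at a time.
We obtain all six from one double count, in which each pair is treated as a single block.
The count uses no outside result and applies equally to nonregular designs and to any number of pairs.
Short proofs of the other theorems of that paper are also given, and one computing formula is corrected.
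\end{abstract}

\section{Introduction}
Two-level fractions are commonly ranked by the minimum aberration criterion of \citet{Fries80}.
\citet{Tang99} justified the criterion by writing the bias of the main effect estimators in terms of the wordlength pattern.
\citet{Cheng05} developed this into a general theory.

In some experiments, the effects of a \emph{conditional factor} are defined separately at each level of a \emph{conditioned factor}.
\citet{Mukerjee17} built an aberration theory for one such pair, and \citet{Chang19} for two.
The central result of the latter paper, its Theorem 3, converts the bias criterion into counts of defining words.
Its proof has six parts.
They list the products of main effects with interactions form by form, and three of them also invoke the identity of \citet{Tang99}.

In this paper, we reverse the order of counting.
We fix a defining word and ask what multiplication by a main effect does to it.
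If each pair is regarded as one block, a main effect changes only one block, and the answer is immediate.
This gives two formulas (Proposition \ref{P:count}), of which the six identities are the cases $s=0,1,2$.

The argument extends the add-or-delete-a-letter count behind the identity of \citet{Tang99}; see also \citet[Section 2]{Cheng05}.
Our classification of words is, on the pairs, the shape in the ordered Hamming scheme of \citet{Martin99}.
One-step counts of the same kind give the intersection numbers of that scheme; see \citet{Miki17} for depth two.
Our contribution is to recognize this structure in the conditional model and use it to remove the case analysis.
Theorems 1--5 below are due to \citet{Chang19} and keep their numbers.
All comparisons are with that arXiv version; we have not consulted the later article \citet{Chang23} on the same model.

Section \ref{S:par} introduces the blocks and derives the effect hierarchy, and Section \ref{S:opt} treats universal optimality.
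Section \ref{S:ab} contains the double count.
Section \ref{S:reg} deduces the main theorem and the complementary set identities.
Computation is discussed in Section \ref{S:comp}, and Section \ref{S:end} closes with some remarks.
The proof of the main theorem needs only the definitions, Proposition \ref{P:count} and the first part of Section \ref{S:reg}.

\section{Parametrization and effect hierarchy}\label{S:par}
\subsection{Parametrization}
Let $F_1,\dots,F_n$, $n\ge4$, have levels $0$ and $1$, with $F_1$ conditional on $F_2$ and $F_3$ conditional on $F_4$.
Put $\nu=2^n$.
A \emph{word} is a binary $n$-tuple $j=j_1\cdots j_n$, and words are added modulo 2.
Cut each word into the $n-2$ \emph{blocks}
\[
j_1j_2\mid j_3j_4\mid j_5\mid\cdots\mid j_n ,
\]
and call the first two blocks \emph{pairs}.
A block is
\begin{center}
\emph{empty} if it is $00$ or $0$,\quad
\emph{plain} if it is $01$ or $1$,\quad
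\emph{conditional} if it is $10$ or $11$.
\end{center}
A word, or a collection of its blocks, has \emph{type} $(s,l)$ if $l$ of the blocks are nonempty and $s$ of these are conditional.
Let $\Omega_{sl}$ be the set of words of type $(s,l)$.
These are exactly the sets $\Omega_{sl}$ of \citet{Chang19}.
The unconditional main effects are indexed by $\Omega_{01}$, which has one word for each block.
The conditional main effects are indexed by $\Omega_{11}$, which has two words for each pair.

Write $h_0=(1,1)$, $h_1=(1,-1)$, $f_0=(\sqrt2,0)$ and $f_1=(0,\sqrt2)$.
For a word $j$, let $g(j)=g_1\otimes\cdots\otimes g_n$, where $g_i=f_{j_i}$ if $i$ is the second position of a conditional pair of $j$, and $g_i=h_{j_i}$ otherwise.
If $\boldsymbol\tau$ is the vector of treatment effects in lexicographic order, the parameters of the conditional model are
\[
\beta(j)=\nu^{-1}g(j)\boldsymbol\tau .
\]
This is equation (2) of \citet{Chang19}, read one row at a time.

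\subsection{Effect hierarchy}
Give $\boldsymbol\tau$ the prior covariance $\sigma^2\mathbf R^{\otimes n}$, where
$\mathbf R=\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$ and $0<\rho<1$.

\begin{thm}\label{T:var}
If $j\in\Omega_{sl}$, then $\beta(j)$ has variance $V_{sl}=\sigma^2\nu^{-1}(1+\rho)^{n-l-s}(1-\rho)^l$.
\end{thm}
\begin{proof}
The variance is $\sigma^2\nu^{-2}\prod_i g_i\mathbf Rg_i^T$.
Each nonempty block has exactly one $g_i=h_1$, which contributes $2(1-\rho)$.
Each conditional block also has one $g_i\in\{f_0,f_1\}$, which contributes $2$.
The other $n-l-s$ vectors equal $h_0$ and contribute $2(1+\rho)$ each.
\end{proof}

The ratios $V_{sl}/V_{s+1,l}=1+\rho$, $V_{11}/V_{02}=1/(1-\rho)$ and $V_{2l}/V_{0,l+1}=1/(1-\rho^2)$ all exceed one.
Hence
\begin{equation}\label{E:hier}
V_{01}>V_{11}>V_{02}>V_{12}>V_{22}>V_{03}>\cdots>V_{2,n-2}.
\end{equation}

\section{Universally optimal designs without interactions}\label{S:opt}
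\subsection{Relating the two models}
Let $\mathbf D=(d_{ui})$ be an $N\times n$ design, with levels $0,1$ coded as $1,-1$.
Let $\boldsymbol x(j)$ be the entrywise product of the columns $i$ of $\mathbf D$ with $j_i=1$, and put
\[
a(j)=\{N^{-1}\boldsymbol 1^T\boldsymbol x(j)\}^2 .
\]
Since $d_{ui}^2=1$, for any words $v$ and $j$ we have
\begin{equation}\label{E:inner}
\{N^{-1}\boldsymbol x(v)^T\boldsymbol x(j)\}^2=a(v+j).
\end{equation}

The vectors $g(j)$ are orthogonal with squared length $\nu$, so $\boldsymbol\tau=\sum_j\beta(j)g(j)^T$.
Thus the column $\boldsymbol z(j)$ of $\beta(j)$ in the conditional model consists of the entries of $g(j)$ at the $N$ runs.
Collect the $\boldsymbol x(j)$ and the $\boldsymbol z(j)$ with $j\in\Omega_{sl}$ into matrices $\mathbf X_{sl}$ and $\mathbf Z_{sl}$.
The vectors $f_0,f_1$ equal $(h_0\pm h_1)/\sqrt2$, and the second digit of a conditional pair does not affect the type.
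Therefore
\begin{equation}\label{E:orth}
\mathbf Z_{sl}=\mathbf X_{sl}\mathbf O_{sl}\quad\text{for an orthogonal matrix }\mathbf O_{sl}.
\end{equation}

\subsection{Universal optimality}
Suppose that the model contains only the mean and the $n+2$ main effects.
Let $\mathbf M$ be the information matrix of the main effects.
A design is universally optimal if it minimizes $\phi(\mathbf M)$ for every convex $\phi$ that is invariant under signed permutations of the parameters and has $\phi(c\mathbf M)$ nonincreasing in $c\ge0$.

\begin{thm}\label{T:opt}
A design is universally optimal among $N$-run designs if each of the following projections is an equally replicated full factorial:
\begin{enumerate}
\item[(i)] the projection on any two factors;
\item[(ii)] that on $F_1,F_2,F_i$, for $i=4,\dots,n$;
\item[(iii)] that on $F_3,F_4,F_i$, for $i=2,5,\dots,n$;
\item[(iv)] that on $F_1,F_2,F_3,F_4$.
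\end{enumerate}
\end{thm}
\begin{proof}
Any two blocks lie within one of these projections, so
\begin{equation}\label{E:two}
a(k)=0\quad\text{whenever $k$ has one or two nonempty blocks.}
\end{equation}
A main effect occupies one block, so (\ref{E:inner})--(\ref{E:two}) give $\mathbf M=N\mathbf I_{n+2}$.
Any other design has an information matrix $\mathbf M'$ with
$\operatorname{tr}\mathbf M'\le\sum_{h=0}^1\operatorname{tr}(\mathbf Z_{h1}^T\mathbf Z_{h1})=N(n+2)$, by (\ref{E:orth}).
Averaging over signed permutations gives
$\phi(\mathbf M')\ge\phi\bigl((n+2)^{-1}(\operatorname{tr}\mathbf M')\mathbf I\bigr)\ge\phi(N\mathbf I)$.
\end{proof}

This is the trace argument of \citet{Kiefer75}, as used by \citet{Chang19}, where the dimension $n+2$ is printed as $n+1$.

\section{The minimum aberration criterion}\label{S:ab}
For $h=0,1$, the bias that the effects in $\Omega_{sl}$ cause in the estimators of the main effects in $\Omega_{h1}$ is measured by
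\begin{equation}\label{E:K}
K_{sl}(h)=N^{-2}\operatorname{tr}[\mathbf Z_{h1}^T\mathbf Z_{sl}\mathbf Z_{sl}^T\mathbf Z_{h1}]
=N^{-2}\operatorname{tr}[\mathbf X_{h1}^T\mathbf X_{sl}\mathbf X_{sl}^T\mathbf X_{h1}].
\end{equation}
The two expressions agree by (\ref{E:orth}).
Following the order (\ref{E:hier}), a minimum aberration design sequentially minimizes
\[
K=\{K_{02}(0),K_{02}(1),K_{12}(0),K_{12}(1),K_{22}(0),K_{22}(1),K_{03}(0),\dots\}
\]
among the designs satisfying (i)--(iv).

Two sums describe $K$ completely.
Let
\[
L_{sl}=\sum_{k\in\Omega_{sl}}a(k),\qquad U_{sl}=\sum_{P}\sum_{k}a(k).
\]
In $U_{sl}$, the index $P$ runs over the two pairs, and $k$ runs over the words in which $P$ is not conditional and the blocks other than $P$ have type $(s,l)$.
Empty sums are zero.

\begin{prop}\label{P:count}
For every two-level design, $s=0,1,2$ and $2\le l\le n-2$,
\begin{align}
K_{sl}(0)&=(n-l-1)L_{s,l-1}+sL_{sl}+(l+1-s)L_{s,l+1},\label{E:K0}\\
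K_{sl}(1)&=(s+1)(L_{s+1,l}+L_{s+1,l+1})+2U_{s-1,l-1}.\label{E:K1}
\end{align}
\end{prop}
\begin{proof}
By (\ref{E:inner}) and (\ref{E:K}), $K_{sl}(h)$ is the sum of $a(v+j)$ over $v\in\Omega_{h1}$ and $j\in\Omega_{sl}$.
Putting $k=v+j$, we get
\[
K_{sl}(h)=\sum_k a(k)\,\#\{v\in\Omega_{h1}:k+v\in\Omega_{sl}\}.
\]

For $h=0$, adding $v$ flips the last digit of one block.
This exchanges empty and plain, and leaves a conditional block conditional.
So we reach type $(s,l)$ from type $(s,l-1)$ through any of its $n-l-1$ empty blocks, from type $(s,l)$ through any of its $s$ conditional blocks, and from type $(s,l+1)$ through any of its $l+1-s$ plain blocks.
This is (\ref{E:K0}).

For $h=1$, we add $10$ or $11$ to one pair.
If that pair is conditional, one choice makes it plain and the other makes it empty.
So we reach type $(s,l)$ from each of the types $(s+1,l)$ and $(s+1,l+1)$ in $s+1$ ways.
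If the pair is not conditional, both choices make it conditional, and we reach type $(s,l)$ exactly when the other blocks have type $(s-1,l-1)$.
This is (\ref{E:K1}).
\end{proof}

\section{Regular designs and complementary sets}\label{S:reg}
Let $\Delta_r$ be the set of nonzero vectors in $\mathrm{GF}(2)^r$, and let $N=2^r$.
A regular design is the row space of a matrix $B=(b_1,\dots,b_n)$ of rank $r$ with distinct columns from $\Delta_r$.
We assume (i)--(iv), as does \citet{Chang19}.
In particular, $b_1,\dots,b_4$ are linearly independent.

Put $S=\{b_5,\dots,b_n\}$ and $E=\{0,b_2,b_4,b_2+b_4\}$.
Each quantity below is the number of $l$-subsets of the pool whose sum lies in the target, and is zero for $l<0$.
\[
\begin{array}{lll|lll}
&\text{pool}&\text{target}&&\text{pool}&\text{target}\\ \hline
A_l^{(1)}&S\cup\{b_2,b_4\}&\{0\}&A_l^{(42)}&S\cup\{b_2\}&b_1+b_3+\{0,b_4\}\\
A_l^{(21)}&S\cup\{b_4\}&b_1+\{0,b_2\}&A_l^{(43)}&S&b_1+b_3+\{0,b_4\}\\
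A_l^{(22)}&S\cup\{b_2\}&b_3+\{0,b_4\}&A_l^{(52)}&S&b_1+b_2+b_3+\{0,b_4\}\\
A_l^{(31)}&S\cup\{b_4\}&\{0,b_2\}&A_l^{(7)}&S&b_1+b_3+E\\
A_l^{(32)}&S\cup\{b_2\}&\{0,b_4\}&A_l^{(8)}&S&(b_1+E)\cup(b_3+E)
\end{array}
\]
Also let $A_l^{(2)}=A_l^{(21)}+A_l^{(22)}$ and $A_l^{(3)}=A_l^{(31)}+A_l^{(32)}$.
We can now prove the main theorem.

\begin{thm}\label{T:main}
For $2\le l\le n-2$,
\begin{enumerate}
\item[(a)] $K_{0l}(0)=(l+1)A_{l+1}^{(1)}+(n-l-1)A_{l-1}^{(1)}$;
\item[(b)] $K_{0l}(1)=A_{l-1}^{(2)}+A_l^{(2)}$;
\item[(c)] $K_{1l}(0)=(n-l-1)A_{l-2}^{(2)}+A_{l-1}^{(2)}+lA_l^{(2)}$;
\item[(d)] $K_{1l}(1)=2A_{l-1}^{(3)}+2\{A_{l-1}^{(42)}+A_{l-2}^{(43)}+A_{l-1}^{(52)}\}$;
\item[(e)] $K_{2l}(0)=2A_{l-2}^{(7)}+(n-l-1)A_{l-3}^{(7)}+(l-1)A_{l-1}^{(7)}$;
\item[(f)] $K_{2l}(1)=2A_{l-2}^{(8)}$.
\end{enumerate}
\end{thm}
\begin{proof}
The entries of $\boldsymbol x(k)$ are $(-1)^{u^TBk}$, $u\in\mathrm{GF}(2)^r$.
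So $a(k)=1$ if $Bk=0$, and $a(k)=0$ otherwise.
In the equation $Bk=0$, move to the right side the terms of the conditional pairs and, for $U$, those of $P$.
The possible right sides are the targets in the table, whence
\[
L_{0l}=A_l^{(1)},\quad L_{1l}=A_{l-1}^{(2)},\quad L_{2l}=A_{l-2}^{(7)},\quad
U_{0l}=A_l^{(3)},\quad U_{1l}=A_{l-1}^{(8)}.
\]
Moreover $L_{3l}=U_{-1,l}=0$.
With $s=0,1,2$, formula (\ref{E:K0}) now reads (a), (c), (e), and formula (\ref{E:K1}) reads (b), (d), (f).
In (d) the braces appear as $A_{l-1}^{(7)}+A_{l-2}^{(7)}$.
This is the same number, because $A_l^{(7)}=A_l^{(43)}+A_l^{(52)}$ and, according as $b_2$ is left out or chosen, $A_{l-1}^{(42)}=A_{l-1}^{(43)}+A_{l-2}^{(52)}$.
\end{proof}

By (\ref{E:two}), $L_{s1}=L_{s2}=U_{s1}=0$.
Reading (\ref{E:K0}) and (\ref{E:K1}) in order, and discarding terms fixed at earlier steps, we see that minimizing $K$ amounts to sequentially minimizing
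\[
L_{0,l+1},\quad L_{1,l+1},\quad L_{2,l+1}+U_{0,l-1},\quad L_{2,l+1},\quad U_{1,l-1}
\qquad(l=2,3,\dots).
\]
This holds for nonregular designs as well.
For regular designs, after zero and repeated terms are dropped, the sequence begins $A_3^{(1)},A_2^{(2)},A_1^{(7)},A_4^{(1)},A_3^{(2)}$.

The first four of these terms can be computed from the unused columns.
Let $\widetilde T=\Delta_r\setminus(S\cup\{b_2,b_4\})$ and $T=\Delta_r\setminus S$.
Let $T_{12}=\widetilde T\setminus\{b_1,b_1+b_2\}$ and $T_{34}=\widetilde T\setminus\{b_3,b_3+b_4\}$.
For a set $Y$ of vectors, write $A_l(Y)$ for the number of its $l$-subsets with sum zero, and $\pi_g(Y)$ for the number of its $2$-subsets with sum $g$.

\begin{thm}\label{T:comp}
With $c_1,c_2$ depending only on $n$ and $N$,
\begin{enumerate}
\item[(a)] $A_3^{(1)}=c_1-A_3(\widetilde T)$;
\item[(b)] $A_4^{(1)}=c_2+A_3(\widetilde T)+A_4(\widetilde T)$;
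\item[(c)] $A_2^{(2)}=4n-4-2N+\sum_{g\in\{b_1,b_1+b_2\}}\pi_g(T_{12})+\sum_{g\in\{b_3,b_3+b_4\}}\pi_g(T_{34})$;
\item[(d)] $A_1^{(7)}=4-|(b_1+b_3+E)\cap T|$.
\end{enumerate}
\end{thm}
\begin{proof}
Parts (a) and (b) go back to \citet{Tang96}; we include the standard power moment argument.
For $Y\subseteq\Delta_r$, let $\chi_Y(u)=\sum_{b\in Y}(-1)^{u^Tb}$.
The mean of $\chi_Y^m$ counts the ordered $m$-tuples from $Y$ with sum zero.
For $m=1,2,3,4$ it equals $0$, $|Y|$, $6A_3(Y)$ and $24A_4(Y)+3|Y|^2-2|Y|$.
For $Y=S\cup\{b_2,b_4\}$, we have $\chi_Y(u)=-1-\chi_{\widetilde T}(u)$ when $u\ne0$, and the values at $u=0$ depend only on $n$ and $N$.
Averaging the third and fourth powers gives (a) and (b).

For $g\ne0$, the $N/2$ sets $\{x,x+g\}$ partition $\mathrm{GF}(2)^r$.
Hence $\pi_g(Y)-\pi_g(Y^c)=|Y|-N/2$, where $Y^c=\mathrm{GF}(2)^r\setminus Y$.
Take $Y=S\cup\{b_4\}$ and $g\in\{b_1,b_1+b_2\}$.
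By (ii), $Y^c$ is the disjoint union of $T_{12}$ and $\{0,b_1,b_2,b_1+b_2\}$, and the latter consists of two sets of the partition.
So $\pi_g(Y)=n-1-N/2+\pi_g(T_{12})$.
Adding over $g$, and doing the same for the other pair, gives (c).

Finally, each of the four vectors in $b_1+b_3+E$ lies in exactly one of $S$ and $T$, which gives (d).
\end{proof}

In \citet{Chang19}, part (d) is written as a sum of four terms, which are the indicators that these four vectors belong to $S$.

\section{Efficient computation}\label{S:comp}
Let $q_{sl}(u,w)$ be the $(u,w)$ entry of $\mathbf X_{sl}\mathbf X_{sl}^T$.
By (\ref{E:K}),
\[
K_{sl}(h)=N^{-2}\sum_{u,w}q_{h1}(u,w)\,q_{sl}(u,w).
\]
Fix runs $u$ and $w$.
Put $\epsilon_i=d_{ui}d_{wi}$, $p_1=\epsilon_1(1+\epsilon_2)$ and $p_2=\epsilon_3(1+\epsilon_4)$.
Let $c$ be the number of $i\ge5$ with $\epsilon_i=1$.
Define $Q_{-1}=0$, $Q_0=1$, $Q_1=2c-(n-4)$ and
\begin{equation}\label{E:Q}
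lQ_l=Q_1Q_{l-1}-(n-l-2)Q_{l-2}\qquad(l\ge2).
\end{equation}

\begin{thm}\label{T:fast}
For every two-level design and $1\le l\le n-2$,
\begin{enumerate}
\item[(a)] $q_{0l}(u,w)=Q_l+(\epsilon_2+\epsilon_4)Q_{l-1}+\epsilon_2\epsilon_4Q_{l-2}$;
\item[(b)] $q_{1l}(u,w)=(p_1+p_2)Q_{l-1}+(p_1\epsilon_4+p_2\epsilon_2)Q_{l-2}$;
\item[(c)] $q_{2l}(u,w)=p_1p_2Q_{l-2}$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $e_l$ be the $l$th elementary symmetric function of $\epsilon_5,\dots,\epsilon_n$.
Since $\epsilon_i^2=1$, multiplying a monomial by $\epsilon_i$ adds or deletes a letter.
Thus $e_1e_{l-1}=le_l+(n-l-2)e_{l-2}$, and $e_l=Q_l$ by (\ref{E:Q}).
Now $q_{sl}(u,w)=\sum_{j\in\Omega_{sl}}\prod_i\epsilon_i^{j_i}$.
Summing block by block, we find that this is the coefficient of $y^st^l$ in
\[
(1+t\epsilon_2+ytp_1)(1+t\epsilon_4+ytp_2)\sum_{m\ge0}Q_mt^m .\qedhere
\]
\end{proof}

The second term of (b) is missing from Theorem 5(b) of \citet{Chang19}, and it cannot be dropped.
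For $n=5$, $l=2$ and $u=w$, the entry must be $|\Omega_{12}|=8$, whereas the first term alone is $4$.
We have not recomputed the design tables of that paper.

\section{Concluding remarks}\label{S:end}
The six identities of Theorem \ref{T:main} record what happens when one block of a defining word is changed.
Regularity enters only in reading $a(k)$ as an indicator.
The number of pairs enters the count only through the number of blocks.
With $m$ pairs, Theorem \ref{T:var} and Proposition \ref{P:count} hold for $0\le s\le m$ with the same proofs, once $n-l-1$ in (\ref{E:K0}) is replaced by $n-m-l+1$ and $P$ runs over all $m$ pairs.
The case $m=0$ is the identity of \citet{Tang99}.
For $m\ge3$ the ordering of the $V_{sl}$ depends on $\rho$, as \citet{Chang19} observed.
This affects the order in which the $K_{sl}(h)$ are minimized, but not the formulas for them.

\begin{thebibliography}{99}
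\bibitem[Chang(2019)]{Chang19}
M.-C. Chang. An aberration criterion for conditional models. arXiv:1911.00717, 2019.

\bibitem[Chang(2023)]{Chang23}
M.-C. Chang. Bayesian-inspired minimum contamination designs under a double-pair conditional effect model. \emph{Statistical Theory and Related Fields}, 2023.

\bibitem[Cheng and Tang(2005)]{Cheng05}
C.-S. Cheng and B. Tang. A general theory of minimum aberration and its applications. \emph{Ann. Statist.}, 33:944--958, 2005.

\bibitem[Fries and Hunter(1980)]{Fries80}
A. Fries and W. G. Hunter. Minimum aberration $2^{k-p}$ designs. \emph{Technometrics}, 22:601--608, 1980.

\bibitem[Kiefer(1975)]{Kiefer75}
J. Kiefer. Construction and optimality of generalized Youden designs. In \emph{A Survey of Statistical Design and Linear Models}, pages 333--353. North-Holland, 1975.

\bibitem[Martin and Stinson(1999)]{Martin99}
W. J. Martin and D. R. Stinson. Association schemes for ordered orthogonal arrays and $(T,M,S)$-nets. \emph{Canad. J. Math.}, 51:326--346, 1999.

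\bibitem[Miki et~al.(2017)]{Miki17}
H. Miki, S. Tsujimoto and L. Vinet. Quantum walks on graphs of the ordered Hamming scheme and spin networks. arXiv:1712.09200, 2017.

\bibitem[Mukerjee et~al.(2017)]{Mukerjee17}
R. Mukerjee, C. F. J. Wu and M.-C. Chang. Two-level minimum aberration designs under a conditional model with a pair of conditional and conditioning factors. \emph{Statist. Sinica}, 27:997--1016, 2017.

\bibitem[Tang and Deng(1999)]{Tang99}
B. Tang and L.-Y. Deng. Minimum $G_2$-aberration for nonregular fractional factorial designs. \emph{Ann. Statist.}, 27:1914--1926, 1999.

\bibitem[Tang and Wu(1996)]{Tang96}
B. Tang and C. F. J. Wu. Characterization of minimum aberration $2^{n-k}$ designs in terms of their complementary designs. \emph{Ann. Statist.}, 24:2549--2559, 1996.
\end{thebibliography}

\end{document}
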